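# More Consensus Rounds Can Destabilize Distributed Newton Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a two-stage method of Esteki and Kia for minimizing a sum of time-varying strongly convex costs over a network. A Hessian-weighted consensus iteration runs for $\bar k$ rounds per sample, and its last iterate is used as the Newton direction. We ask whether additional rounds can do harm, and show that they can. On every connected graph with at least two agents, there are a common static cost $\frac c2x^2+\rho\cos x$ and a consensus step size with the following property. For every sufficiently small sampling period, the method converges globally with one round, has exponentially divergent solutions with an intermediate number of rounds, and converges globally with many rounds. For one round and dimension at least two, we find the exact step-size threshold for global stability. Below this threshold, uniform averaging of the consensus iterates gives stability for every $\bar k$, and no other weight profile does so for all costs. The stability results require neither bounded gradients nor Lipschitz Hessians.

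## I. INTRODUCTION

We consider $N$ networked agents, each with a private cost $f^i$, that must follow the trajectory

$$x^\star(t)=\operatorname{argmin}_{x\in\mathbb R^n}F(x,t),\qquad F(x,t)=\frac1N\sum_{i=1}^Nf^i(x,t).\tag{1}$$

Regression on streaming data and localization of a moving target are typical instances. A central solver can use a Newton direction together with a prediction term [2]. Distributed versions have been built from signum feedback and local Hessian inverses [3], and from truncated expansions of the inverse Hessian [4].

Esteki and Kia [1] avoid both inverting and transmitting Hessians. They use them as the weights of the dynamic consensus algorithm of Chung and Kia [5], which runs for $\bar k$ rounds per sample. In their experiment, the error decreases as $\bar k$ grows. Their analysis does not settle global stability, for two reasons. It assumes bounded gradients, which a strongly convex function cannot have on all of $\mathbb R^n$. It also selects the step size from the eigenvalues of the frozen consensus matrices, a test that [5] supplements with a dwell-time hypothesis.

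The closest global results use separation of time scales. These are the analysis of Newton–Raphson consensus [6] and the general framework in [7]. They require the Newton map, or the equilibrium map of the fast subsystem, to be Lipschitz over the whole region considered. On $\mathbb R$, this fails already for $x^2+\cos x$. The recent method in [8] instead tracks the Hessian matrices and schedules the amount of consensus.

In this paper, we ask whether more rounds are always safe in the method of [1]. We prove that one round gives global stability below an explicit step size $\delta^\star$ (Theorem III.1), and that this threshold is exact for $n\ge2$ (Theorem III.2). We then show that additional rounds can destroy stability on every graph, with arbitrarily small step sizes and sampling periods (Theorem III.3). The consensus iteration itself remains stable in these examples, but its sampled output points uphill on average. Uniform averaging of the iterates removes the effect without extra communication.

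Our use of sector bounds follows [9], [10], and small-gain arguments have recently produced exact rates for gradient tracking [11]. The threshold $\delta^\star$ is related to the complex stability radius [12]. The construction of divergent solutions borrows the idea of the anti-integrable limit [13].

*Notations:* The graph is undirected and connected, with weights $a_{ij}$, degrees $\mathsf d_i$, and Laplacian $L$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. On stacked vectors $x=(x^1,\dots,x^N)$, the symbol $L$ means $L\otimes I_n$. For $g\in\mathbb R^n$, the vector $\mathbf 1g$ consists of $N$ copies of $g$. We write $\bar x=\frac1N\sum_ix^i$ and $x^\perp=x-\mathbf 1\bar x$. Likewise, $\bar H$ is the mean of the blocks of a block-diagonal matrix $H$. Norms are Euclidean, and $\Delta$ is the forward difference in $k$.

## II. PROBLEM SETTING

Along the agents' trajectories, let

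$$H^i=\nabla_{xx}f^i(x^i,t),\qquad r^i=\nabla_xf^i(x^i,t)+\nabla_{xt}f^i(x^i,t),$$

and let $H=\operatorname{diag}(H^1,\dots,H^N)$. The method of [1] imitates the flow

$$\dot x=-\mathbf 1d_t-Lx,\qquad d_t=\bar H^{-1}\bar r,\tag{2}$$

using samples taken at the times $t_s=s\delta_t$.

One might expect a small $\delta_t$ to make $d_t$ nearly constant from one sample to the next. This is not true globally. Far from the minimizer, the state moves a distance of order $\delta_t\|x\|$ per sample, so consecutive Hessians may be unrelated however small $\delta_t$ is. A fixed number of rounds then need not estimate $d_t$ accurately. Our problem is to decide when the method is nevertheless globally stable for all small $\delta_t$.

## III. MAIN RESULT

Let $H_s,r_s$ be the samples at $t_s$. Set $H(k)=H_s$ and $r(k)=r_s$ for $s\bar k\le k<(s+1)\bar k$. The algorithm is

$$\begin{aligned}p(k)&=z(k)+r(k),\\ v(k+1)&=v(k)+\delta_cLp(k),\\ z(k+1)&=z(k)-\delta_c\big(H(k)p(k)-r(k)+Lp(k)+Lv(k)\big),\\ \dot x(t)&=-\psi_s-Lx(t),\qquad t\in[t_s,t_{s+1}).\end{aligned}\tag{3}$$

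We allow a general *read-out*, specified by a probability measure $\nu$ on $(0,1]$:

$$\psi_s=\int p\big((s-1)\bar k+\lceil\theta\bar k\rceil\big)\,\nu(d\theta),\qquad s\ge1.\tag{4}$$

The point mass at $1$ gives the *last iterate* $\psi_s=p(s\bar k)$ used in [1]. Lebesgue measure gives the *uniform* average of the latest $\bar k$ iterates. All read-outs coincide when $\bar k=1$.

We regard $\psi_0$ as part of the initial state. Our divergent examples have static costs, so restarting them at $t_1$ enforces the convention $\psi_0=p(0)$ of [1] for the last iterate.

**Assumption III.1.** Each $f^i$ is $C^2$, and $mI\preceq\nabla_{xx}f^i\preceq lI$ everywhere, where $0<m<l$.

**Assumption III.2.** There is $C_1\ge0$ such that $\|\nabla_{xt}f^i\|\le C_1$ everywhere.

We begin with the consensus iteration. Put $q=Lv-r^\perp$ and $y=(p,q)$, so that $\bar q=0$. Then

$$y(k+1)=A(H(k))y(k)+\delta_c\begin{bmatrix}\mathbf 1\bar r(k)\\0\end{bmatrix}+\begin{bmatrix}\Delta r(k)\\-\Delta r^\perp(k)\end{bmatrix},\quad A(H)=I+\delta_c\begin{bmatrix}-H-L&-I\\L^2&0\end{bmatrix}.\tag{5}$$

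The matrix $A(H)$ is always restricted to the subspace $\bar q=0$.

Let $c=(l+m)/2$ and $\rho=(l-m)/2$, and define

$$\delta^\star=\min\Big\{\frac{-2\operatorname{Re}\gamma}{|\gamma|^2}:\ \gamma\ne0,\ \ \gamma^2+(\eta+\lambda_j)\gamma+\lambda_j^2=0,\ \ \eta\in\mathbb C,\ |\eta-c|\le\rho,\ 1\le j\le N\Big\}.\tag{6}$$

This has the form of the eigenvalue test in [1], [5], but the weight now ranges over a complex disc. The admissible roots form a compact set, and

$$\delta^\star\ge\frac{2}{l+4\lambda_N}.\tag{7}$$

Indeed, the ratio in (6) equals $2\operatorname{Re}(\eta+\lambda_j)/(|\gamma|^2+\lambda_j^2)$. The quadratic formula gives $|\gamma|^2\le|\eta+\lambda_j|^2+2\lambda_j^2$, and on the disc we have $|\eta+\lambda_j|^2\le(l+\lambda_j)\operatorname{Re}(\eta+\lambda_j)$.

In the next two results, $C$ denotes constants that depend only on the graph, $m$, $l$ and $\delta_c$.

**Lemma III.1.** *Let $0<\delta_c<\delta^\star$. All matrices $A(H)$ with $mI\preceq H\preceq lI$ contract a common norm by a factor $\phi<1$. This factor and the norm-equivalence constants are independent of $n$. Moreover, if $r(k)$ is constant with mean $g$, then for every such sequence $H(k)$ and every $K\ge1$,*

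$$\begin{aligned}\|y(K)\|&\le C(\phi^K\|y(0)\|+\|g\|),\\ \Big\|\sum_{k=1}^Kp^\perp(k)\Big\|&\le C(\|y(0)\|+\|g\|),\\ \sum_{k=1}^Kg^\top\bar p(k)&\ge\frac Kl\|g\|^2-C(\|y(0)\|+\|g\|)^2.\end{aligned}\tag{8}$$

*Proof.* Write $A(H)y=A(cI)y-\delta_c(u,0)$, where $u=(H-cI)p$ satisfies $\|u\|\le\rho\|p\|$. Diagonalizing $L$ splits the system with input $u$ and output $p$ into single-input systems. Their transfer functions are

$$-\frac1{\gamma+c+\lambda_j+\lambda_j^2/\gamma},\qquad\gamma=\frac{\zeta-1}{\delta_c}.$$

Every root in (6) satisfies $|1+\delta_c\gamma|<1$. Taking $\eta=c$ shows that these systems are Schur stable. If $|\zeta|=1$ and $\zeta\ne1$, then $-\gamma-\lambda_j-\lambda_j^2/\gamma$ lies outside the disc, so the gain is less than $1/\rho$. At $\zeta=1$, the gain is $0$ or $1/c$.

By the strict Kalman–Yakubovich–Popov lemma [14], a Schur stable system with gain below $1/\rho$ on the unit circle has a positive definite quadratic form $V$ and an $\epsilon>0$ such that, for every state and input,

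$$\Delta V\le\|u\|^2-\rho^2\|p\|^2-\epsilon\|y\|^2.\tag{9}$$

Summing these forms over modes and coordinates proves the contraction claim, and hence the first bound in (8). The second bound follows from $\Delta q=\delta_cL^2p$.

For the third, let $p_*=\mathbf 1g/l$. The shifted state $y-(p_*,0)$ obeys the unforced system with input $u-\rho p_*$. Applying (9) to this state gives

$$\Delta V\le\|u-\rho p_*\|^2-\rho^2\|p-p_*\|^2\le2\rho\,p_*^\top(lp-Hp).$$

By (5), the mean of $Hp$ is $g-\Delta\bar p/\delta_c$. Therefore

$$\Delta V\le2\rho N\Big(g^\top\bar p-\frac{\|g\|^2}l+\frac{g^\top\Delta\bar p}{l\delta_c}\Big).$$

Sum over $k$ and apply the first bound. ∎

Thus the long-run average of all the iterates gives a descent direction, even when none of them is close to $d_t$. This is enough to close the loop. Let $e(t)=\|x(t)-\mathbf 1x^\star(t)\|$.

**Theorem III.1.** *Let Assumptions III.1 and III.2 hold, and let $0<\delta_c<\delta^\star$. There are positive constants $\tau,a,C,k_1$, depending only on the graph, $m$, $l$ and $\delta_c$, with the following property. Suppose that $\delta_t\le\tau$ and that one of these conditions holds:*

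1. *$\bar k=1$;*
2. *the read-out is uniform and $\bar k$ is arbitrary;*
3. *the read-out is the last iterate and $\bar k\ge k_1$.*

*Then every solution satisfies*

$$e(t)\le Ce^{-at}\big(e(0)+\|y(0)\|+\|\psi_0\|\big)+CC_1.\tag{10}$$

*In particular, convergence is exact for static costs. If, in addition, $\nabla_{xx}f^i$ and $\nabla_{xt}f^i$ are Lipschitz in $(x,t)$, then $\limsup_{t\to\infty}e(t)=O(\delta_t)$, uniformly in the initial state and in $\bar k$.*

*Proof.* Case 1 is contained in case 2. Take $\delta_t\le1$. At time $t_s$, define

$$g_s=\frac1N\sum_i\nabla_xf^i(x^i,t_s),\quad D_s=\|x^\perp\|,\quad b_s=\|y(s\bar k)\|+\|\psi_s\|,\quad Z_s=\|g_s\|+D_s+b_s+C_1.$$

Since $\|g_s-\nabla_xF(\bar x,t_s)\|\le lD_s$, the quantities $e(t_s)$ and $\|g_s\|+D_s$ are equivalent up to constants. When $N=1$, the terms involving $D_s$ are absent.

*Step 1: freezing the input.* On $[t_s,t_{s+1}]$ we have $\|x(t)-x(t_s)\|\le C\delta_tZ_s$. Hence $\|r_{s+1}-r_s\|\le C(\delta_tZ_s+C_1)$, and contraction in (5) gives $Z_{s+1}\le CZ_s$.

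Consider any window of $S\ge2$ samples, numbered from zero. Unindexed symbols refer to its start and primed symbols to its end. Constants $C_S$ may also depend on $S$. With $\varepsilon=\delta_tZ+C_1$, throughout the window we have

$$\|\bar r_s-g\|+\|r_{s+1}-r_s\|\le C_S\varepsilon.$$

Let $\tilde y$ solve (5) with the same initial state and the same Hessian sequence, but with a constant input of mean $g$. Contraction gives $\|y-\tilde y\|\le C_S\varepsilon$, uniformly in $\bar k$. Let $\tilde\psi_s$ be its read-outs, and put $\Psi=\psi_0+\sum_{s=1}^{S-1}\tilde\psi_s$. Then

$$\|x'-x+\delta_t(\Psi+SLx)\|\le C_S\delta_t\varepsilon,\qquad b'\le C\phi^{S-1}b+C\|g\|+C_S\varepsilon.\tag{11}$$

*Step 2: descent over a window.* We claim that

$$\|\Psi\|\le C(b+S\|g\|),\qquad\|\Psi^\perp\|\le C(b+\|g\|),\qquad g^\top\bar\Psi\ge\frac Sl\|g\|^2-C(b+\|g\|)^2.\tag{12}$$

In case 2, $\Psi=\psi_0+\bar k^{-1}\sum_{k=1}^{(S-1)\bar k}\tilde p(k)$, so (12) follows from (8).

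For case 3, the equilibrium of (5) with constant $H$ and input mean $g$ is

$$y_*(H,g)=\big(\mathbf 1\bar H^{-1}g,\ \mathbf 1g-H\mathbf 1\bar H^{-1}g\big).\tag{13}$$

Consequently $\|\tilde\psi_s-\mathbf 1\bar H_{s-1}^{-1}g\|\le C\phi^{\bar k}(b+\|g\|)$. This gives (12) whenever $S\phi^{\bar k}\le1$, a condition that defines $k_1$ once $S$ is chosen.

*Step 3: a Lyapunov function.* Let $U=F(\bar x,t)-F(x^\star(t),t)$. With $\bar x$ fixed, changing $t$ to $t'$ increases $U$ by at most $C_1|t'-t|\,\|\bar x-x^\star(t')\|$. Smoothness, (11), (12) and Young's inequality therefore give, for large $S$,

$$\begin{aligned}U'-U&\le\delta_t\Big[-\Big(\frac S{2l}-C\Big)\|g\|^2+CSD^2+Cb^2\Big]+C_S\delta_t\varepsilon Z,\\ D'^2-D^2&\le\delta_t\big[-S\lambda_2D^2+C\|g\|^2+Cb^2\big]+C_S\delta_t\varepsilon Z,\\ b'^2-b^2&\le-\tfrac12b^2+C\|g\|^2+C_S\varepsilon Z.\end{aligned}$$

Set $W=U+c_1D^2+c_2\delta_tb^2$. Choose $c_1$, then $c_2$, and then $S$ large enough that

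$$W'-W\le-\delta_t(\|g\|^2+D^2+b^2)+C_S\delta_t(\delta_tZ^2+C_1Z).$$

Now $S$ is fixed, and $e^2/C\le W\le C(\|g\|^2+D^2+b^2)$. For small $\delta_t$, it follows that

$$W'\le(1-\delta_t/C)W+C\delta_tC_1^2,\qquad b'^2\le\tfrac34b^2+CW+CC_1^2.$$

Iterating over windows, and using Step 1 within each window, bounds both $e(t)$ and $Z_s$ by the right side of (10).

*Step 4: the tracking error.* Eventually $Z_s\le CC_1+1$, so $\dot x$ and $\bar r$ are bounded. Under the additional hypothesis, $H$, $r$, $d_t$ and $y_*(H,\bar r)$ then change by $O(\delta_t)$ per sample. Contraction gives, eventually, $y-y_*=O(\delta_t)$ and $\psi_s=\mathbf 1d_t+O(\delta_t)$.

It follows that $\dot x^\perp=-Lx^\perp+O(\delta_t)$. Thus eventually $x^\perp=O(\delta_t)$ and $\dot x=-\mathbf 1d_t+O(\delta_t)$. The mean gradient $g(t)=\frac1N\sum_i\nabla_xf^i(x^i,t)$ then satisfies $\dot g=-g+O(\delta_t)$, which proves the last assertion. ∎

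For the converse results, we need to prescribe Hessians at selected points.

**Lemma III.2.** *Let $G,H$ be symmetric $n\times n$ matrices with spectra in $(m,l)$. Every ball about the origin supports a smooth function $\chi$ such that $\nabla\chi(0)=0$, $mI\preceq G+\nabla^2\chi\preceq lI$, and $G+\nabla^2\chi(u)=H+\operatorname{diag}(u)$ near $u=0$.*

*Proof.* Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put

$$\chi(u)=\vartheta\big(\epsilon\log(\|u\|/\epsilon)\big)\Big(\tfrac12u^\top(H-G)u+\tfrac16\sum_ju_j^3\Big).$$

The first two derivatives of the cutoff are $O(\epsilon/\|u\|)$ and $O(\epsilon/\|u\|^2)$. Hence $G+\nabla^2\chi$ is within $O(\epsilon)$ of a convex combination of $G$ and $H$. Take $\epsilon$ small. ∎

**Theorem III.2.** *Let $n\ge2$, $\bar k=1$ and $\delta_c>\delta^\star$. For every sufficiently small $\delta_t$, there are smooth static costs satisfying Assumption III.1 for which (3) has a solution with $\|x(t_s)\|$ growing exponentially.*

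*Proof.* By (6) and continuity of roots, there are $\lambda=\lambda_j$ and $\gamma$ such that $\zeta=1+\delta_c\gamma$ satisfies $|\zeta|>1$, while $\eta=-\gamma-\lambda-\lambda^2/\gamma$ satisfies $|\eta-c|<\rho$. Let $\xi\in\mathbb R^N$ be a Laplacian eigenvector for $\lambda$, and set

$$\hat x=-\frac{\int_0^{\delta_t}e^{-\lambda t}dt}{\zeta-e^{-\lambda\delta_t}},\qquad\eta'=\eta+c\hat x(1+\gamma).$$

For small $\delta_t$, we have $|\eta'-c|<\rho$. Identify a plane in $\mathbb R^n$ with $\mathbb C$, and write $*$ for conjugation. On this plane, define

$$M_ku=cu+(\eta'-c)(\zeta/\zeta^*)^ku^*,$$

and let $M_k=cI$ on its orthogonal complement. This real-linear map is symmetric and has spectrum in $(m,l)$. It sends $\zeta^k$ to $\eta'\zeta^k$.

If $H^i(k)=M_k$ and $r(k)=cx(t_k)$, substitution shows that (3) has the solution

$$p(k)=\zeta^k\xi,\qquad v(k)=\frac\lambda\gamma\zeta^k\xi,\qquad x(t_k)=\hat x\zeta^k\xi.$$

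For each $i$ with $\xi_i\ne0$, the points $\hat x\zeta^k\xi_i$, $k\ge0$, are uniformly separated. Add to $\frac c2\|x\|^2$ disjointly supported functions from Lemma III.2, centered at these points, with $G=cI$ and $H=M_k$. The resulting cost $f^i$ has the required gradients and Hessians. If $\xi_i=0$, then $p^i(k)=x^i(t_k)=0$, and the quadratic itself suffices. ∎

We now turn to instability below $\delta^\star$. Call a list $H_0,\dots,H_{P-1}$ of block-diagonal positive definite matrices a *word*, and extend it periodically. Suppose that $A(H_{P-1})^{\bar k}\cdots A(H_0)^{\bar k}$ is Schur. For constant input of mean $g$, equation (5) then has a unique periodic solution. Along it, define the matrix $\Pi$ by

$$\Pi g=\sum_{s=1}^P\bar\psi_s.$$

Starting from its state $y(s\bar k)$, replace $H_s$ by $H_s+\operatorname{diag}(u)$, where $u\in\mathbb R^{Nn}$. Let $J_s(g)$ be the Jacobian of the resulting $\psi_{s+1}$ at $u=0$.

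The next lemma turns an uphill response to a word into a divergent solution for a static cost that does not depend on $\delta_t$.

**Lemma III.3.** *For such a word, let $G\succ0$. Suppose that $-G\Pi$ has an algebraically simple eigenvalue $\sigma>0$ with eigenvector $g$, and that every $J_s(g)$ is invertible. Give all agents the cost $f(x)=\frac12x^\top Gx+\chi(x)$, where $\chi$ is smooth and $2\pi$-periodic in each coordinate. Suppose that there are continuous maps $\alpha_s^i$, defined near $0\in\mathbb R^n$, with*

$$\nabla^2f(\alpha_s^i(u))=H_s^i+\operatorname{diag}(u).$$

*Then, for every sufficiently small $\delta_t$, some solution of (3) satisfies $\|\bar x(t_s)\|\ge\Lambda^s$ for all $s\ge0$, where $\Lambda=1+\sigma\delta_t/P+o(\delta_t)>1$.*

*Proof.* Write $x_s=x(t_s)$ and $Y_s=(x_s,y(s\bar k),\psi_s)$. Any $Y_0$ with $\bar q(0)=0$ can be obtained by choosing $z(0)$ and $v(0)$. We have

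$$x_{s+1}=x_s-\Gamma(\psi_s+Lx_s),\qquad\Gamma=\int_0^{\delta_t}e^{-Lt}dt\succ0.\tag{14}$$

Since $\nabla f(x)-Gx$ and $\nabla^2f$ are bounded, the sampled dynamics have the form

$$Y_{s+1}=\mathcal A(\mathcal H(x_s))Y_s+\beta(Y_s).$$

Here $\mathcal H(x)$ collects the local Hessians, and $\beta$ is bounded and continuous. The matrix $\mathcal A(H)$ is the linear update obtained with $r^i=Gx^i$, and is polynomial in $H$.

*Step 1: a growing linear solution.* Consider $Y_{s+1}=\mathcal A(H_s)Y_s$. At $\delta_t=0$, its period map has eigenvalue $1$ on a graph over $x$, given by the periodic response to the input $G\bar x$. Its remaining eigenvalues lie inside the unit circle.

This invariant graph persists analytically for small $\delta_t$. By (14), the period map on it is $I+\delta_tB+O(\delta_t^2)$ in the coordinate $x$. In the coordinates $(\bar x,x^\perp)$, the matrix $B$ is block triangular with diagonal blocks $-\Pi G$ and $-PL$. Thus $\sigma$ is a simple eigenvalue of $B$.

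We obtain a real solution $\Lambda^s\hat Y_s$, with $\hat Y_s$ periodic and $\Lambda$ as stated. Normalize it so that, as $\delta_t\to0$, $\hat Y_s$ tends to the periodic response with $G\bar x=g$. Define

$$\mathcal J_su=\frac d{d\epsilon}\Big|_{\epsilon=0}\mathcal A(H_s+\epsilon\operatorname{diag}u)\hat Y_s.$$

The $x$-block of $\mathcal J_s$ is zero, and its $\psi$-block tends to $J_s(g)$. Fix $\delta_t$ small enough that these $\psi$-blocks are invertible and every $\hat x_s$ has nonzero mean.

*Step 2: equations for a correction.* For large $M$, we seek a true solution satisfying

$$Y_s=M\Lambda^s\hat Y_s+E_s,\qquad\mathcal H(x_s)=H_s+\frac{\operatorname{diag}(u_s)}{M\Lambda^s}.$$

Choose $b_s\in[0,2\pi)^{Nn}$ with $M\Lambda^s\hat x_s+b_s\in2\pi\mathbb Z^{Nn}$. Let $X$ extract the $x$-component of a state. By periodicity of the Hessian, it suffices to solve

$$\begin{aligned}E_{s+1}-\mathcal A(H_s)E_s-\mathcal J_su_s&=\beta(M\Lambda^s\hat Y_s+E_s)+\mathcal R_s,\\ XE_s&=b_s+\alpha_s\big(u_s/(M\Lambda^s)\big).\end{aligned}\tag{15}$$

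While $u_s/(M\Lambda^s)$ is small, the Taylor remainder satisfies

$$\|\mathcal R_s\|\le C\|u_s\|(\|u_s\|+\|E_s\|)/(M\Lambda^s).$$

The constants in this proof are independent of $M$ and $s$.

*Step 3: inverting the left side.* Group $P$ consecutive indices together. The left side of (15) becomes $Q(\mathsf S)$, where $Q$ is a square matrix polynomial and $\mathsf S$ is the shift.

We claim that $\det Q\not\equiv0$. Otherwise, a polynomial null vector gives a nonzero, finitely supported solution of the homogeneous equations on $\mathbb Z$. Its input cannot vanish identically, so let $s$ be the first index with $u_s\ne0$. Then $E_s=0$ and $E_{s+1}=\mathcal J_su_s$. This vector has zero $x$-component and nonzero $\psi$-component. Equation (14) gives $XE_{s+2}\ne0$, a contradiction.

Choose $\omega\in(1,\Lambda)$ so that $\det Q$ has no zero on $|\zeta|=\omega^P$. The Laurent series of $Q^{-1}$ converges absolutely on that circle. Extend right sides by zero to negative indices. Convolution with the Laurent coefficients is then a right inverse of $Q(\mathsf S)$, bounded in the norm $\sup_{s\ge0}\omega^{-s}\|\cdot\|$. By dominated convergence, it is also continuous for pointwise convergence on bounded sets.

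*Step 4: a fixed point.* On the ball of radius $R$ in this norm, the right side of (15) has norm at most $C+CR^2/M$, provided $R/M$ is small. Choose $R$ large and then $M$ large. The right side, followed by the right inverse, maps this ball into itself.

The ball is convex and compact for pointwise convergence, and the map is continuous in that topology. The Schauder–Tychonoff theorem therefore gives a solution of (15). Since $\|E_s\|\le R\omega^s$ and $\omega<\Lambda$, the growth bound holds for large $M$. ∎

It remains to find a word with an uphill response. Fix $T=\bar k\delta_c$ and let $\bar k\to\infty$. For constant input, equation (5) with $w=\mathbf 1g-q$ becomes

$$\dot p=-(H+L)p+w,\qquad\dot w=-L^2p,\qquad\bar w=g.\tag{16}$$

Each matrix is now held for time $T$, and $\psi_{s+1}=\int p((s+\theta)T)\,\nu(d\theta)$.

On $\{\bar w=0\}$, we use the energy $\|p\|^2+\|L^\dagger w\|^2$ from [5], where $L^\dagger$ is the pseudoinverse. Its derivative is $-2p^\top(H+L)p$, which vanishes on an interval only for the zero solution. Thus every word is a strict contraction on this subspace, and $\Pi$ and $J_s$ are defined for (16) as before.

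System (16) describes masses joined by springs, with velocities $p$, friction $H$ and applied force $g$. The long-run displacement has a positive component along the force. The next lemma shows that the sum of sampled velocities need not.

**Lemma III.4.** *Let $N\ge2$ and $T>0$. Suppose that either*

*(a) $n\ge2$ and $\nu$ is not uniform, or*

*(b) $n=1$, the read-out is the last iterate, and $T\min_i\mathsf d_i\ge4$.*

*Then, for each $g\ne0$, some word satisfies $g^\top\Pi g<0$ in (16).*

*Proof.* Associate with each word two linear maps of the initial state $(p,w)$: the final state and the total output $\sum_{s,i}\psi_s^i$. Let $\mathcal S$ be the closure of this set of pairs. It is closed under concatenation, and its state maps do not increase the energy on $\{\bar w=0\}$.

It suffices to find an element of $\mathcal S$ that strictly contracts this subspace and whose output, at its fixed point with $\bar w=g$, has negative inner product with $g$. Both properties are open, so an actual word will share them.

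*Step 1: moving one agent.* Fix an agent $i$, a number $h>0$ and a unit vector $a\in\mathbb R^n$. Let $E=\mathbf e_i\otimes a$, where $\mathbf e_i$ is a coordinate vector of $\mathbb R^N$. Consider the word

$$\ell I,\qquad hEE^\top+\ell(I-EE^\top),\qquad\ell I,$$

and let $\ell\to\infty$. Since $H\succeq0$, solutions are bounded uniformly in $\ell$ on this time interval. A component of $p$ with friction $\ell$ is $O(e^{-\ell t}+1/\ell)$ at time $t$ after a switch. Its read-out tends to zero because $\nu$ has no mass at zero.

In the limit, motion occurs only during the middle interval. It starts from rest, with $p=\dot\xi(t)(a^\top w^i)E$, where $w$ is the initial force and

$$\ddot\xi+(h+\mathsf d_i)\dot\xi+\kappa_i\xi=1,\qquad\xi(0)=\dot\xi(0)=0,\qquad\kappa_i=\mathsf d_i^2+\sum_ja_{ij}^2.\tag{17}$$

The quantity $\dot\xi^2+(1-\kappa_i\xi)^2/\kappa_i$ strictly decreases, so $0<\kappa_i\xi(T)<2$. Define

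$$R_i(h)=\frac1{\xi(T)}\int\dot\xi(\theta T)\,\nu(d\theta).$$

For an $n\times n$ matrix $B$, let $\mathsf M(i,h,B)$ denote the pair

$$(p,w)\mapsto\big(0,\ w-L^2(\mathbf e_i\otimes D)\big),\qquad\text{output }R_i(h)D,\qquad D=\frac{(I-B)w^i}{\kappa_i}.\tag{18}$$

It displaces agent $i$ by $D$ and changes $w^i$ to $Bw^i$. We have shown that it belongs to $\mathcal S$ for $B=I-\kappa_i\xi(T)aa^\top$.

For fixed $i$ and $h$, concatenation multiplies the matrices $B$. Taking powers and limits gives $B=I-aa^\top$. Products of these give $B=0$ and, if $n\ge2$, every projection $aa^\top$. Projecting successively onto lines that turn through $\pi$ in $K$ equal steps gives $-\cos^K(\pi/K)\,aa^\top$. Hence $B=-aa^\top$ is also available when $n\ge2$.

*Step 2: a contracting sweep.* Apply $\mathsf M(i,h_i,0)$ for $i=1,\dots,N$, with any $h_i>0$. On $\{\bar w=0\}$, these maps act on $L^\dagger w$ as orthogonal projections onto the subspaces $\{w^i=0\}$. Their intersection is zero, so the sweep is a strict contraction. Let $(0,w)$ be its fixed point with $\bar w=g$.

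*Step 3: case (a).* We first show that $R_i$ is not constant. Suppose that $R_i\equiv R$. Let $\mu$ be the image of $\nu$ under $\theta\mapsto\theta T$, minus $R$ times Lebesgue measure on $(0,T]$. Then $\int\dot\xi\,d\mu=0$ for every $h>0$.

Every sufficiently negative $\sigma$ is a characteristic root of (17) for some $h$, and for this $h$,

$$\dot\xi(t)=\frac{e^{\sigma t}-e^{\kappa_it/\sigma}}{\sigma-\kappa_i/\sigma}.$$

The entire function $\hat\mu(\sigma)=\int e^{\sigma t}d\mu$ therefore satisfies $\hat\mu(\sigma)=\hat\mu(\kappa_i/\sigma)$. This identity extends to all complex $\sigma\ne0$, so $\hat\mu$ is bounded and hence constant. It tends to zero as $\sigma\to-\infty$. Thus $\mu=0$, which forces $\nu$ to be uniform, a contradiction.

Now choose $i$ with $g^\top w^i>0$, and choose $h,h'$ with $R_i(h)<R_i(h')$. Let $a=w^i/\|w^i\|$. Applying $\mathsf M(i,h,-aa^\top)$ and then $\mathsf M(i,h',-aa^\top)$ returns $(0,w)$ to itself, with output

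$$\frac{2\big(R_i(h)-R_i(h')\big)}{\kappa_i}\,w^i.$$

Append sufficiently many copies of this pair to the sweep. The result is a strict contraction with the same fixed point, and its output has negative inner product with $g$.

*Step 4: case (b).* At the fixed point, the displacements $D=(D_1,\dots,D_N)$ of the sweep satisfy $L^2D=0$. They therefore have a common value $D_0$.

By (18), the sweep is exact coordinate minimization of $\frac12\|L\Xi\|^2-w^\top\Xi$, starting from $\Xi=0$. Since $w\ne0$, the final value $-NgD_0$ is negative. The total output is $D_0\sum_iR_i(h_i)$, so it suffices to make every $R_i(h_i)$ negative.

In the underdamped range, $R_i(h)$ has the sign of

$$\sin\Big(T\sqrt{\kappa_i-(h+\mathsf d_i)^2/4}\Big).$$

At $h=0$, the argument exceeds $\frac{\sqrt3}2T\mathsf d_i>\pi$, and it decreases continuously to zero as $h$ grows. Choose $h_i>0$ so that it lies in $(\pi,2\pi)$. ∎

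We can now answer the question posed in the introduction.

**Theorem III.3.** *Fix a connected graph with $N\ge2$, a number $T>0$, and a read-out satisfying (a) or (b) of Lemma III.4. There is a smooth static cost $f$, with periodic Hessian and satisfying Assumption III.1 for some $m,l$, with the following property. Let all agents have cost $f$, let $\bar k$ be sufficiently large, and let $\delta_c=T/\bar k$. Then $\delta_c<\delta^\star$, but for every sufficiently small $\delta_t$, algorithm (3) has a solution with $\|\bar x(t_s)\|$ growing exponentially. In case (b), one can take $f(x)=\frac c2x^2+\rho\cos x$.*

*Proof.* Take a word and a vector $g$ from Lemma III.4. We verify the hypotheses of Lemma III.3.

*Invertibility.* For (16), the product $\prod_s\det J_s(g)$ is real analytic in the word and $g$, which range over a convex open set. Evaluate it at $H_s=hI$ and $g=(1,\dots,1)$, where $h>\lambda_N$. Every entry of the periodic solution $p$ is then $1/h$. The eigenvalues of $J_s$ are

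$$-\frac1h\int\dot\xi_j(\theta T)\,\nu(d\theta),\qquad\text{where}\quad\ddot\xi_j+(h+\lambda_j)\dot\xi_j+\lambda_j^2\xi_j=1,\quad\xi_j(0)=\dot\xi_j(0)=0.$$

The characteristic roots are real and distinct, so $\dot\xi_j(t)>0$ for $t>0$. The product of determinants is therefore not identically zero. A small perturbation of our word and $g$ makes every $J_s(g)$ invertible while preserving $g^\top\Pi g<0$.

*The quadratic part.* Put $b=\Pi g$ and

$$G=\frac{gg^\top}{|g^\top b|}+\epsilon\Big(I-\frac{bb^\top}{\|b\|^2}\Big).$$

For $\epsilon>0$, we have $G\succ0$ and $-G\Pi g=g$. At $\epsilon=0$, the matrix $-G\Pi$ has rank one. Its eigenvalue $1$ is therefore simple, and remains simple for small $\epsilon$.

*The cost.* Choose $(m,l)$ to contain the spectra of $G$ and of all $H_s^i$. Place functions from Lemma III.2 in disjoint balls of the torus $(\mathbb R/2\pi\mathbb Z)^n$, one for each pair $(i,s)$, and let $\chi$ be their sum. The maps $\alpha_s^i$ are translations.

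In case (b), any $G>0$ works because $\Pi<0$. We may then take $G=c$, $\chi(x)=\rho\cos x$ and $\alpha_s^i(u)=\arccos\big((c-H_s^i-u)/\rho\big)$.

*Discretization.* As $\bar k\to\infty$, the Euler transition and read-out matrices converge to those of (16). The convergence is locally uniform for complex weights, so their derivatives converge as well. Schur stability, the simple positive eigenvalue, and invertibility of the Jacobians at its eigenvector all persist for large $\bar k$. Lemma III.3 now applies. Finally, (7) gives $T/\bar k<\delta^\star$ for large $\bar k$. ∎

Apply Theorem III.3 to the last iterate, and fix the resulting cost and one admissible $\delta_c$. By Theorem III.1, for every sufficiently small $\delta_t$, the method of [1] converges globally when $\bar k=1$ and when $\bar k\ge k_1$. It has divergent solutions at the intermediate value $\bar k=T/\delta_c$. For $N,n\ge2$, the two theorems also show that Lebesgue measure is the only profile $\nu$ that gives global stability at small sampling periods for all admissible costs, all $\bar k$ and all $\delta_c<\delta^\star$.

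## IV. NUMERICAL EXAMPLE

The experiment in [1] has constant Hessians, so it cannot display these effects. We give two examples that can be checked in exact arithmetic.

*The frozen test accepts an unstable step.* Take the complete graph on five agents with unit weights, and let $m=1$, $l=7$ and $\delta_c=1/5$. Let $\zeta$ be an eigenvalue of $A(H)$ with eigenvector $(p,q)$. Then $p\ne0$, and we normalize $\|p\|=1$. Also $\zeta\ne1$, since otherwise $Lp=0$ and $p^*Hp=-p^*q=0$.

Because $\delta_cL$ is an orthogonal projection, eliminating $q$ gives

$$\zeta^2+(\alpha+\beta-2)\zeta+1-\alpha=0,\qquad\alpha=\delta_cp^*Hp\in[\tfrac15,\tfrac75],\quad\beta=\delta_cp^*Lp\in[0,1].$$

If $\beta=0$, then $\zeta=1-\alpha$. Otherwise the Jury conditions $|1-\alpha|<1$, $\beta>0$ and $4-2\alpha-\beta>0$ all hold. Thus every frozen matrix is Schur.

However, $\gamma=5(\mathrm i-1)$ and $\lambda_j=5$ give the ratio $1/5$ in (6), with

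$$\eta=\tfrac52(1-\mathrm i),\qquad|\eta-c|^2=\tfrac{17}2<9=\rho^2.$$

Multiplying $\gamma$ by a number slightly larger than one shows that $\delta^\star<1/5$. By Theorem III.2, the method can diverge at this step size when $n\ge2$ and $\bar k=1$.

*Two rounds can already fail.* Take $N=1$, $n=2$, $\delta_c=1$ and $\bar k=2$, with the last iterate. For constant input, one sample maps $p$ to $p+(2I-H)(g-Hp)$. Let $a_0,a_1,g$ be unit vectors at angles $0^\circ,60^\circ,120^\circ$, and apply the following weights in order.

| Weight | Repetitions | Read-out | Contribution to $g^\top\Pi g$ |
|---|---|---|---|
| $I$ | 1 | $g$ | $1$ |
| $2(I-a_0a_0^\top)$ | 8 | $g-ja_0$, $j=1,\dots,8$ | $26$ |
| $I+a_1a_1^\top$ | 1 | $g-4a_1$ | $-1$ |
| $2I$ | 27 | $g-4a_1$ | $-27$ |

The homogeneous period map is zero, and $g^\top\Pi g=-1$. The negative sign therefore survives a small perturbation into the convex set $0\prec H_s\prec2I$. On this set, the analyticity argument of Theorem III.3 applies, since $J_s=-I$ at $H_s=I$ and $g=(1,1)$.

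Construct $G$ as in that proof and scale it so that $G\prec I$. Lemmas III.2 and III.3 give a static cost with $m=\epsilon$ and $l=2-\epsilon$, for some $\epsilon>0$, that has divergent solutions for all small $\delta_t$. Here $\delta_c=2/(m+l)$ is the classical optimal Richardson step. By (7), it is below $\delta^\star$, so one round converges globally. Since consensus states are invariant when the costs agree, the same example works on every connected graph with $4\lambda_N<\epsilon$.

## V. CONCLUSION

Global stability of Newton tracking by Hessian-weighted consensus is not monotone in the number of rounds. Below the threshold $\delta^\star$, the long-run average of the consensus iterates gives a descent direction for every sequence of Hessians. One round per sample retains this property, as does uniform averaging over any number of rounds. Using only the last iterate can reverse the direction, even for a static analytic cost shared by all agents.

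The threshold is proved exact for $\bar k=1$ and $n\ge2$, and larger steps may be admissible in other cases. We have not quantified the condition number needed in Theorem III.3, and we do not claim that its divergent initial states have positive measure.
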